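# The Exact Communication Exponent of Few-Round Decomposition Methods for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex problems in which each of $N$ agents owns a private convex 1-Lipschitz function on a cube of fixed dimension $d$, and the variables are coupled by arbitrary public convex constraints. In every round, a coordinator with unlimited computing power receives one message from each agent. We determine how long these messages must be to reach a small fixed absolute error in polylogarithmically many rounds. Up to polylogarithmic factors, the answer is $N^{\max(d-2,0)/4}$ bits. The upper bound is attained by a new primal-dual decomposition method. For $d\le2$ the method converges linearly, and its cost for a given error per agent does not depend on $N$. The lower bound holds for all randomized methods. Its coupling set is a polytope described by exponentially many auxiliary variables.

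**Keywords** convex optimization · extended monotropic programming · decomposition · communication complexity · polyhedral approximation

## 1 Introduction

Fix an integer $d\ge1$ and put $Q=[-1,1]^d$. This paper is concerned with the problem

$$
\min\ F(\mathbf x)=f_0(\mathbf x)+\sum_{i=1}^N f_i(\mathbf x_i)\quad\text{subject to}\quad \mathbf x_i\in Q,\quad i=1,\dots,N. \tag{1}
$$

The convex function $f_i$ is 1-Lipschitz in the $\ell_1$ norm and is known only to agent $i$. The closed convex function $f_0$ is public and may take the value $+\infty$. When $f_0$ is the indicator of a system $\sum_i\mathbf A_i\mathbf x_i=\mathbf b$, we obtain an extended monotropic problem [4], and $d=1$ is the monotropic case.

Chatzipanagiotis, Dentcheva and Zavlanos [8] introduced the Accelerated Distributed Augmented Lagrangian method (ADAL) for such problems. Their aim was to retain the speed of the centralized method of multipliers under decomposition. In their network utility experiments, the iteration count hardly changed with the number of agents. This suggests a question about decomposition itself. Can some method reach high accuracy in a number of rounds that is essentially independent of the size and conditioning of the problem? If so, how much must each agent disclose?

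The known guarantees leave a wide gap. ADAL has an $O(1/k)$ rate, with a constant that depends on the problem [13]. At high accuracy, a nearly linear total number of subgradients [10] or bits [11] suffices, but those methods select their queries sequentially. Path-following methods use about $\sqrt N$ iterations (see [10]). At the other extreme, one round gives constant absolute error if every agent describes its whole function, which takes $O(N^{d/2})$ bits [5]. For $d=1$ and linear constraints, the scaling method of [12] has logarithmically many phases, but the size of its models grows with $N$ and with the subdeterminants of the constraint matrix. The round lower bounds in [2, 7, 15] use functions of many variables and do not address small blocks.

We answer the question for every $d$. Only the bits sent by the agents are counted, computation is free, and all constants may depend on $d$.

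- If $d\le2$, error $\varepsilon N$ is reached in $O(\log\frac1\varepsilon)$ rounds with messages of $O(\log^3\frac1\varepsilon)$ bits (Theorem 1).
- If $d\ge3$, error $\varepsilon N$ is reached in $O(\log^2\frac1\varepsilon)$ rounds with messages of $O(N^{(d-2)/4}\log N\log^2\frac1\varepsilon)$ bits (Theorem 1).
- If $d\ge3$, any method that reaches error $1/20$ on all problems (1), with $T$ rounds and $b$-bit messages, satisfies $b^4T^{3d+2}\ge cN^{d-2}$ (Theorem 2).

The exponent $(d-2)/4$ is therefore exact for polylogarithmically many rounds. In particular, few rounds and short messages are compatible precisely when $d\le2$. With three variables per agent, one of the two must be polynomial in $N$.

The ingredients have several precedents. The inner models are those of Dantzig and Wolfe [9]. Approximating a nonnegative residual within a constant factor is the principle of iterative refinement [1]. We measure slack by Macbeath regions [14]. The lower bound combines pointer chasing [16] with linear secret sharing, whose leakage is estimated by Fourier expansion as in [3].

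Section 2 fixes the model and the notation. Section 3 describes the method, and Section 4 proves its convergence. Section 5 contains the lower bound.

## 2 Preliminaries

We take $N\ge2$ and make two assumptions throughout.

(A1) Each $f_i:Q\to\mathbb R$, $i\ge1$, is convex, and $|f_i(\mathbf y)-f_i(\mathbf z)|\le\|\mathbf y-\mathbf z\|_1$.

(A2) The function $f_0$ is closed, proper and convex, and its domain lies in $Q^N$.

A *$(T,b)$-method* works in $T$ rounds. In each round, the coordinator sends arbitrary information to the agents. All agents then reply simultaneously with $b$ bits each. A reply may depend in any way on the agent's function and on what the agent has received. After the last round the coordinator outputs a point $\mathbf x$, whose *error* is $F(\mathbf x)-\min F$. Shared randomness is allowed. Exchanges between neighbors in a network are covered, because the coordinator can relay them.

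Let $f_i^*(\lambda_i)=\max_{\mathbf y\in Q}[\langle\lambda_i,\mathbf y\rangle-f_i(\mathbf y)]$, and let $f_0^*$ be the conjugate of $f_0$. The dual problem is to minimize

$$
D(\lambda)=f_0^*(-\lambda)+\sum_{i=1}^Nf_i^*(\lambda_i)\quad\text{over }\lambda\in Q^N.
$$

By (A1), $f_i$ has a subgradient belonging to $Q$ at every point of $Q$. Hence $f_i(\mathbf y)=\max_{\lambda_i\in Q}[\langle\lambda_i,\mathbf y\rangle-f_i^*(\lambda_i)]$, and the minimax theorem gives $\min F+\min D=0$. The duality gap splits as

$$
F(\mathbf x)+D(\lambda)=\Delta_0(\mathbf x,\lambda)+\sum_{i=1}^N\Delta_i(\mathbf x_i,\lambda_i), \tag{2}
$$

where

$$
\Delta_0=f_0(\mathbf x)+f_0^*(-\lambda)+\langle\lambda,\mathbf x\rangle,\qquad
\Delta_i=f_i(\mathbf x_i)+f_i^*(\lambda_i)-\langle\lambda_i,\mathbf x_i\rangle .
$$

All terms are nonnegative and convex in each argument. For $i\ge1$, the function $\Delta_i$ is 2-Lipschitz in each argument, and its minimum over $Q$ in either argument is zero. Consequently $0\le\Delta_i\le4d$ on $Q\times Q$.

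A *symmetric body* is a compact convex set $M=-M$ with nonempty interior. We write $\|\cdot\|_M$ for its norm and use three standard facts.

(F1) For every symmetric body $M\subset\mathbb R^d$ there is a symmetric parallelotope $B$ with $B\subset M\subset dB$. This follows from the existence of an Auerbach basis.

(F2) For $\eta\in(0,1)$, a compact convex subset of the unit ball of $\mathbb R^k$ contains $O(\eta^{-(k-1)/2})$ points whose convex hull is within Hausdorff distance $\eta$ of it [6].

(F3) For a symmetric body $M\subset\mathbb R^d$, we have $\operatorname{vol}\operatorname{conv}(M\cup\{\pm\mathbf v\})\ge\frac1d\|\mathbf v\|_M\operatorname{vol}M$.

To verify (F3), choose a linear form $g$ with $|g|\le1$ on $M$ and $g(\mathbf v)=\|\mathbf v\|_M$. The section $S=M\cap\{g=0\}$ is the largest of the parallel sections, so $\operatorname{vol}M\le2\operatorname{vol}_{d-1}S/\|g\|_2$. The two cones over $S$ with apexes $\pm\mathbf v$ have total volume $2\|\mathbf v\|_M\operatorname{vol}_{d-1}S/(d\|g\|_2)$.

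## 3 The Two-Frame Decomposition Method

The method improves the primal and the dual point by the same descent procedure. That procedure receives a function

$$
H(\mathbf y)=h_0(\mathbf y)+\sum_{i=1}^Nh_i(\mathbf y_i),
$$

a point $\mathbf x$, and a number $\Gamma\in(0,2dN]$ with $H(\mathbf x)\le\Gamma$. Here $h_0\ge0$ is public, closed and convex, with domain in $Q^N$. Each $h_i:Q\to[0,4d]$ is private, convex and 2-Lipschitz.

We extend $h_i$ to $\mathbb R^d$ by $\min_{\mathbf z\in Q}[h_i(\mathbf z)+2\|\mathbf y-\mathbf z\|_1]$. The extension is convex, 2-Lipschitz and at least $2\operatorname{dist}_1(\mathbf y,Q)$. We set

$$
\gamma=\frac\Gamma N,\qquad \beta=\frac1{100},\qquad \delta=\frac1{100(d+2)}.
$$

**Models.** To *report* a point $\mathbf y\in Q$, agent $i$ sends a grid point $\hat{\mathbf y}\in Q$ with $\|\hat{\mathbf y}-\mathbf y\|_1\le\beta\gamma/8$, together with $h_i(\hat{\mathbf y})$ rounded up to a multiple of $\beta\gamma/2$. This takes $O(\log(4d/\gamma))$ bits.

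The coordinator's model $u_i$ is the largest convex 2-Lipschitz function on $\mathbb R^d$ that does not exceed the received values at the received points. Thus $u_i\ge h_i$, further reports can only decrease $u_i$, and

$$
u_i(\mathbf y)\le h_i(\mathbf y)+\beta\gamma\quad\text{at every reported point }\mathbf y. \tag{3}
$$

We write $U(\mathbf y)=h_0(\mathbf y)+\sum_iu_i(\mathbf y_i)$.

**Surveys.** Given a symmetric body $M$ and a number $R\ge2$, choose $B$ as in (F1). In an *$(M,R)$-survey*, agent $i$ reports the following points.

(a) The point $\mathbf x_i$, and a minimizer of $h_i$ over $Q\cap(\mathbf x_i+B/R)$.

(b) For each radius $r=2^j/R\le d$ with $j\ge0$, each facet $S$ of $\mathbf x_i+rB$, and each level $t=\beta\gamma(1+\beta)^k$ with $k\ge0$, up to the first level exceeding $4d$: a finite subset of

$$
K=S\cap Q\cap\{h_i\le t\}
$$

whose convex hull comes within $B$-distance $1/R$ of every point of $K$.

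Each set $K$ has dimension at most $d-1$ and $B$-diameter at most $2d$. By (F2), a survey takes

$$
O\big(R^{\max(d-2,0)/2}\,\log R\,\log^2(4d/\gamma)\big)\ \text{bits.} \tag{4}
$$

**Centers.** Call a pair $(\mathbf c,\tau)\in\operatorname{dom}h_0\times\mathbb R^N$ *admissible* if $u_i(\mathbf c_i)\le\tau_i$ for all $i$. Its level and its *frames* are

$$
\ell(\mathbf c,\tau)=h_0(\mathbf c)+\sum_i\tau_i,\qquad
M_i(\mathbf c,\tau)=\{\mathbf m: u_i(\mathbf c_i+\mathbf m)\le\tau_i,\ u_i(\mathbf c_i-\mathbf m)\le\tau_i\}.
$$

For a nonempty set $I$ of agents, an *$I$-center* is an admissible pair that maximizes

$$
\Psi_I(\mathbf c,\tau)=\frac1{|I|}\sum_{i\in I}\log\operatorname{vol}M_i(\mathbf c,\tau)-\frac{\ell(\mathbf c,\tau)}\Gamma . \tag{5}
$$

The function $\Psi_I$ is upper semicontinuous. It is finite when $\tau_i>u_i(\mathbf c_i)$ for all $i$. Its superlevel sets are bounded, since $\operatorname{vol}M_i=O((1+\tau_i)^d)$. Hence a center exists, and its frames $M_i$, $i\in I$, are symmetric bodies.

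**Descent procedure**

If $d\le2$, every agent performs one $(2Q,\,4d/(\beta\gamma))$-survey, and the coordinator returns a minimizer of $U$. If $d\ge3$, put $R=11000\,d^4\sqrt N/\delta$ and proceed as follows.

Step 0. Every agent reports $\mathbf x_i$. Let $\theta$ be the largest power of $1/2$ that does not exceed $\gamma/(16d)$.

Step 1. The coordinator computes a center $(\mathbf c^0,\tau^0)$ for the set of all agents, and an $\{i\}$-center $(\mathbf c^i,\tau^i)$ for each $i$. Put $M_i^0=M_i(\mathbf c^0,\tau^0)$ and $M_i^1=M_i(\mathbf c^i,\tau^i)$.

Step 2. Agent $i$ performs a $\big(\frac{2\sqrt N}{\theta}M_i^0,R\big)$-survey and a $\big(\frac{38d^2}{\theta}M_i^1,R\big)$-survey.

Step 3. If $\theta=1/8$, return a minimizer of $U$. Otherwise double $\theta$ and go to Step 1.

**Two-Frame Decomposition (TFD)**

Step 0. Set $k=0$, $\lambda^0=0$ and $\Gamma_0=2dN$. Let $\mathbf x^0$ minimize $f_0$.

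Step 1. Run the descent procedure twice in parallel with $\Gamma=\Gamma_k$, using the splitting (2). The run for $H=F(\cdot)+D(\lambda^k)$ starts from $\mathbf x^k$ and returns $\mathbf x^{k+1}$. The run for $H=F(\mathbf x^k)+D(\cdot)$ on $Q^N$ starts from $\lambda^k$ and returns $\lambda^{k+1}$.

Step 2. Set $\Gamma_{k+1}=\frac78\Gamma_k$, replace $k$ by $k+1$, and go to Step 1.

In each round an agent needs only its components of the current points, the value $\gamma$, and the parallelotopes for its surveys. These amount to $O(d^2)$ real numbers.

## 4 Convergence

A survey locates the points of interest only up to a small displacement. An agent cannot correct its displacement alone, since its variables are coupled to all the others. We correct it by mixing in a center, which respects the coupling. The common center serves all but $O(\sqrt N)$ agents. Each remaining agent is served by its own center, taken with weight of order $1/\sqrt N$. This is why relative precision $1/\sqrt N$ suffices.

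The first lemma says what a survey achieves.

**Lemma 1** *After an $(M,R)$-survey by agent $i$, for every $\mathbf y\in Q$ with $\mathbf y-\mathbf x_i\in M$ there is $\mathbf m\in M/R$ such that*

$$
u_i\Big(\frac{\mathbf x_i+\mathbf y}2+\mathbf m\Big)\le(1+\beta)\frac{h_i(\mathbf x_i)+h_i(\mathbf y)}2+2\beta\gamma . \tag{6}
$$

*Proof* Suppose first that $\|\mathbf y-\mathbf x_i\|_B\le1/R$. Let $\tilde{\mathbf y}$ be the minimizer reported in (a), and put $\mathbf m=(\tilde{\mathbf y}-\mathbf y)/2\in B/R$. Since $h_i(\tilde{\mathbf y})\le h_i(\mathbf y)$, inequality (6) follows from (3) and convexity.

Otherwise $1/R<\|\mathbf y-\mathbf x_i\|_B\le d$. For some $s\in(\frac12,1]$, the point $\mathbf y'=\mathbf x_i+s(\mathbf y-\mathbf x_i)\in Q$ lies on a facet used in (b). The least level $t\ge h_i(\mathbf y')$ satisfies $t\le(1+\beta)h_i(\mathbf y')+\beta\gamma$. By (b) and (3), there is $\tilde{\mathbf y}\in\mathbf y'+B/R$ with $u_i(\tilde{\mathbf y})\le t+\beta\gamma$. For $\mathbf m=(\tilde{\mathbf y}-\mathbf y')/(2s)\in B/R$ we have

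$$
\frac{\mathbf x_i+\mathbf y}2+\mathbf m=\Big(1-\frac1{2s}\Big)\mathbf x_i+\frac1{2s}\tilde{\mathbf y}.
$$

Now (6) follows from the convexity of $u_i$ and from $h_i(\mathbf y')\le(1-s)h_i(\mathbf x_i)+sh_i(\mathbf y)$. $\square$

Next we show that a point of low model value is far from a center in only a few blocks.

**Lemma 2** *Suppose that $U(\mathbf x)\le2\Gamma$, and let $(\mathbf c,\tau)$ be an $I$-center with frames $M_i$. Then $\ell(\mathbf c,\tau)\le(d+2)\Gamma$. Moreover, whenever $U(\mathbf z)\le2\Gamma$ and $P>0$,*

$$
\#\{i\in I:\ \mathbf z_i-\mathbf c_i\notin PM_i\}\le\frac{18d^2|I|}P . \tag{7}
$$

*Proof* Mix $(\mathbf c,\tau)$ with the admissible pair $(\mathbf x,(u_i(\mathbf x_i))_i)$, giving the latter weight $s\in(0,1)$. The new frames contain $(1-s)M_i$, and the new level is at most $(1-s)\ell+sU(\mathbf x)$. Maximality in (5) yields

$$
d\log(1-s)+s\,\frac{\ell-U(\mathbf x)}\Gamma\le0 .
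$$

Dividing by $s$ and letting $s\downarrow0$ gives $\ell\le U(\mathbf x)+d\Gamma\le(d+2)\Gamma$.

Inequality (7) is trivial if $P<6d$. Otherwise put $s=3d/P\le\frac12$ and define

$$
\mathbf c'=\mathbf c+s(\mathbf z-\mathbf c),\qquad \tau_i'=\tau_i+2s\,u_i(\mathbf z_i).
$$

All functions involved are nonnegative and convex. Therefore this pair is admissible, and its level is at most $\ell+2sU(\mathbf z)\le\ell+4s\Gamma$.

Its $i$-th frame contains $(1-s)M_i$. It also contains $\pm s(\mathbf z_i-\mathbf c_i)$, because $u_i\le\tau_i'$ at both $\mathbf c_i$ and $\mathbf c_i+2s(\mathbf z_i-\mathbf c_i)$. If $i$ is counted in (7), then $\|s(\mathbf z_i-\mathbf c_i)\|_{M_i}>3d$. By (F3), the new frame then has volume at least $3(1-s)^d\operatorname{vol}M_i$.

Let $n$ be the number of such indices. Maximality in (5) gives

$$
\frac n{|I|}\log3\le-d\log(1-s)+4s\le(2d+4)s\le\frac{18d^2}P .
$$

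Since $\log 3>1$, this proves (7). $\square$

**Lemma 3** *The descent procedure returns a point $\mathbf x'$ with*

$$
H(\mathbf x')-\min H\le\tfrac34\big(H(\mathbf x)-\min H\big)+\tfrac1{16}\Gamma . \tag{8}
$$

*Proof* Let $\mathbf x^*$ minimize $H$, and write $H^*=H(\mathbf x^*)\le\Gamma$. Since $H\le U$, it suffices to exhibit a point at which the final model $U$ is small enough.

Let $d\le2$. Apply Lemma 1 with $\mathbf y=\mathbf x_i^*$. Removing $\mathbf m$ changes $u_i$ by at most $2\|\mathbf m\|_1\le\beta\gamma$. Summing over $i$ and using the convexity of $h_0$, we obtain

$$
U\Big(\frac{\mathbf x+\mathbf x^*}2\Big)\le\frac{H(\mathbf x)+H^*}2+4\beta\Gamma ,
$$

which implies (8).

Let $d\ge3$. By (3), $U(\mathbf x)\le H(\mathbf x)+\beta\Gamma$. We prove that the following property holds whenever Step 1 is entered:

$$
\theta(\mathbf x^*-\mathbf x)=\mathbf z-\mathbf z'\quad\text{for some }\mathbf z,\mathbf z'\text{ with }U(\mathbf z),U(\mathbf z')\le2\Gamma . \tag{9}
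$$

At the first entry, take $\mathbf z'=\mathbf x$ and $\mathbf z=\mathbf x+\theta(\mathbf x^*-\mathbf x)$. Then $u_i(\mathbf z_i)\le u_i(\mathbf x_i)+4d\theta\le u_i(\mathbf x_i)+\gamma/4$. Also $h_0(\mathbf z)\le h_0(\mathbf x)+\theta\Gamma$ and $\theta\le1/8$. Hence $U(\mathbf z)\le2\Gamma$.

Assume (9), and apply Lemma 2 to both $\mathbf z$ and $\mathbf z'$. With $I=\{i\}$ and $P=19d^2$, it gives

$$
\mathbf x_i^*-\mathbf x_i\in\frac{38d^2}\theta M_i^1\quad\text{for every }i.
$$

With $I=\{1,\dots,N\}$ and $P=\sqrt N$, it gives a set $J$ with $|J|\le36d^2\sqrt N$ such that

$$
\mathbf x_i^*-\mathbf x_i\in\frac{2\sqrt N}\theta M_i^0\quad\text{for every }i\notin J.
$$

After Step 2, apply Lemma 1 with $\mathbf y=\mathbf x_i^*$. Use the first survey for $i\notin J$ and the second for $i\in J$. Put $\alpha=1/(72d^2\sqrt N)$. By the choice of $R$, the resulting displacements satisfy

$$
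\frac{4\theta}\delta\mathbf m_i\in\tfrac12M_i^0\quad(i\notin J),\qquad
\frac{4\theta}\delta\mathbf m_i\in\alpha M_i^1\quad(i\in J). \tag{10}
$$

Since $\alpha|J|\le\frac12$, we can form the convex combination

$$
(\bar{\mathbf c},\bar\tau)=(1-\alpha|J|)(\mathbf c^0,\tau^0)+\alpha\sum_{j\in J}(\mathbf c^j,\tau^j).
$$

Its level is at most $(d+2)\Gamma$. Its $i$-th frame contains $\frac12M_i^0$, and for $i\in J$ it also contains $\alpha M_i^1$. These inclusions persist when the models decrease. Thus (10) gives $u_i(\bar{\mathbf c}_i-\frac{4\theta}\delta\mathbf m_i)\le\bar\tau_i$ for all $i$.

Set

$$
\mathbf w'=(1-\delta)\mathbf x+\delta\bar{\mathbf c},\qquad \mathbf w=\mathbf w'+2\theta(\mathbf x^*-\mathbf x).
$$

Each block of $\mathbf w$ is the convex combination

$$
\mathbf w_i=(1-4\theta-\delta)\mathbf x_i+4\theta\Big(\frac{\mathbf x_i+\mathbf x_i^*}2+\mathbf m_i\Big)+\delta\Big(\bar{\mathbf c}_i-\frac{4\theta}\delta\mathbf m_i\Big).
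$$

We estimate $u_i(\mathbf w_i)$ by this representation. We estimate $h_0(\mathbf w)$ by the same representation with all $\mathbf m_i$ omitted, which is possible because they cancel. With (6) and $4\theta\le\frac12$, this yields

$$
\begin{aligned}
U(\mathbf w)&\le(1-4\theta-\delta)U(\mathbf x)+4\theta\Big[(1+\beta)\frac{H(\mathbf x)+H^*}2+2\beta\Gamma\Big]+\delta(d+2)\Gamma\\
&\le(1-2\theta)H(\mathbf x)+2\theta H^*+\big(\tfrac52\beta+\delta(d+2)\big)\Gamma\\
&\le(1-2\theta)H(\mathbf x)+2\theta H^*+\tfrac1{16}\Gamma .
\end{aligned} \tag{11}
$$

In particular, $U(\mathbf w)\le2\Gamma$. Also $U(\mathbf w')\le(1+\beta)\Gamma+\delta(d+2)\Gamma\le2\Gamma$. So the pair $\mathbf w,\mathbf w'$ establishes (9) with $2\theta$ in place of $\theta$. In the last pass $\theta=1/8$, and (11) gives (8). $\square$

We can now state the upper bound.

**Theorem 1** *Assume (A1)–(A2). The TFD method satisfies*

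$$
F(\mathbf x^k)+D(\lambda^k)\le2dN\,(7/8)^k,\qquad k=0,1,\dots
$$

*For $0<\varepsilon\le\frac12$, it reaches error at most $\varepsilon N$ as a deterministic $(T,b)$-method with*

$$
\begin{array}{lll}
T=O(\log\frac1\varepsilon), & b=O(\log^3\frac1\varepsilon), & \text{if }d\le2,\\[3pt]
T=O(\log^2\frac1\varepsilon), & b=O\big(N^{(d-2)/4}\log N\,\log^2\frac1\varepsilon\big), & \text{if }d\ge3 .
\end{array}
$$

*The constants depend only on $d$.*

*Proof* At the start, $\Delta_0=0$ and $\Delta_i=f_i(\mathbf x_i^0)-\min f_i\le2d$. So the gap is at most $\Gamma_0$.

Suppose that the gap at iteration $k$ is at most $\Gamma_k$. The gap is the sum of the primal and the dual error. Adding (8) for the two runs bounds the next gap by $\frac34\Gamma_k+\frac18\Gamma_k=\Gamma_{k+1}$.

We stop as soon as $\Gamma_k\le\varepsilon N$. This takes $O(\log\frac1\varepsilon)$ iterations, each with $\gamma>\varepsilon$. A descent uses one round if $d\le2$, and $O(\log\frac1\varepsilon)$ rounds if $d\ge3$. The bounds on $b$ follow from (4), with $R=O(1/\varepsilon)$ and $R=O(\sqrt N)$ respectively. $\square$

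## 5 A Matching Lower Bound

In this section $d\ge3$ and $p=d-2$. We construct problems whose approximate solutions reveal the end of a hidden path. Each step of the path is shared among many agents, and no agent knows which of its data are relevant.

### 5.1 The instances

Fix integers $T\ge2$ and $b\ge1$. Let $\kappa$ and $n$ be the smallest powers of two with

$$
\kappa^p\ge2^{170}\,bT^2,\qquad n\ge80p^2\kappa^2T . \tag{12}
$$

**States.** Let $\mathbb F$ be the field with $n$ elements, and put $\Lambda=\{0,\dots,\kappa-1\}^p$. A *state* is a pair $a=(u,l)\in\mathbb F\times\Lambda$. We identify the states with $\{0,1\}^L$, where $L=\log_2(n\kappa^p)\le n/10$. Regarding $\{0,\dots,\kappa-1\}$ as a subset of $\mathbb F$, we attach to $a$ the polynomial

$$
\pi_a(\omega)=u+l_1\omega+\dots+l_p\omega^p .
$$

The polynomials of two distinct states agree at no more than $p$ points.

**A code.** Fix a binary matrix $G$ with rows indexed by $\mathbb F$ and with $n/2$ columns, such that, over the two-element field:

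(C1) $Gv$ has Hamming weight at least $n/20$ for every $v\ne0$;

(C2) every $w\ne0$ orthogonal to the last $n/2-L$ columns has weight at least $n/20$.

There are at most $2^{0.29n}$ vectors of weight below $n/20$. A uniformly random matrix therefore violates (C1) with probability at most $2^{-0.21n}$, and (C2) with probability at most $2^{-0.11n}$. So $G$ exists. For $v\in\{0,1\}^{n/2}$, let $\varphi(v)$ be the state given by the first $L$ bits of $v$.

**The public set.** There are $N_0=Tn^2$ agents, indexed by $(t,\omega,j)\in\{1,\dots,T\}\times\mathbb F\times\mathbb F$. We call $t$ the *layer* of the agent. Fix a state $a_0$. A *flow* is a family of numbers $m_t(a,v)\ge0$, $1\le t\le T$, satisfying

$$
\sum_vm_1(a,v)=\mathbb 1[a=a_0],\qquad
\sum_vm_{t+1}(a,v)=\sum_{a',\,v:\ \varphi(v)=a}m_t(a',v)\quad(t<T).
$$

For $l\in\Lambda$ and $s\in\{0,1\}$, put $\mathbf y(l,s)=(2l_1+s,l_2,\dots,l_p)\in\mathbb Z^p$. These points are distinct. We lift them to $Q$ by

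$$
\psi(\mathbf y)=\Big(1,\ \frac{\mathbf y}{2\kappa},\ \frac{\|\mathbf y\|_2^2}{4p\kappa^2}\Big).
$$

A flow determines a point of $Q^{N_0}$ through

$$
\mathbf x_{t,\omega,j}=\sum_{a=(u,l):\ \pi_a(\omega)=j}\ \sum_v m_t(a,v)\,\psi\big(\mathbf y(l,(Gv)_\omega)\big). \tag{13}
$$

Let $C$ be the polytope of all such points, and let $f_0$ be its indicator.

**The private functions.** For each point $\mathbf y^\circ=\mathbf y(l,s)$, expanding the square gives a linear function $g_{\mathbf y^\circ}$ on $\mathbb R^d$ with

$$
g_{\mathbf y^\circ}(\psi(\mathbf y))=\frac{1-\|\mathbf y-\mathbf y^\circ\|_2^2}{8p\kappa^2}. \tag{14}
$$

All its coefficients lie in $[-1,1]$. Agent $i$ holds a table $\xi_i\in\{0,1\}^\Lambda$, and its function is

$$
f_i=\max\Big(0,\ \max_{l\in\Lambda}g_{\mathbf y(l,\,1-\xi_i(l))}\Big).
$$

Assumptions (A1)–(A2) hold.

**The distribution of the tables.** Draw $v_1,\dots,v_T$ independently and uniformly, and put $a_t=\varphi(v_t)$. For each $t$, write $a_{t-1}=(u,l)$ and set

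$$
\xi_{t,\omega,\pi_{a_{t-1}}(\omega)}(l)=(Gv_t)_\omega,\qquad\omega\in\mathbb F. \tag{15}
$$

All other entries are independent uniform bits.

### 5.2 Approximate solutions reveal the path

**Lemma 4** *We have $\min F=0$. If $F(\mathbf x)\le1/20$, then every flow representing $\mathbf x$ gives more than half of the mass of layer $T$ to pairs $(a,v)$ with $\varphi(v)=a_T$.*

*Proof* Consider the flow with $m_t(a_{t-1},v_t)=1$ for all $t$. By (15), every block in (13) is either zero or equal to $\psi(\mathbf y(l,\xi_i(l)))$ for some $l$. Distinct integer points are at distance at least one, so (14) shows that every $f_i$ vanishes there. Hence $\min F=0$.

Now take any flow, with image $\mathbf x$. Put $e_0=0$ and

$$
e_t=\sum_{a,\,v:\ \varphi(v)\ne a_t}m_t(a,v),\qquad
r_t=\sum_{v\ne v_t}m_t(a_{t-1},v).
$$

The states other than $a_{t-1}$ carry mass $e_{t-1}$ in layer $t$. Therefore $e_t\le e_{t-1}+r_t$.

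Let $F_t$ be the sum of $f_i(\mathbf x_i)$ over layer $t$, and write $a_{t-1}=(u,l)$. For each $\omega$, bound the function of agent $(t,\omega,\pi_{a_{t-1}}(\omega))$ from below by its linear piece with $\mathbf y^\circ=\mathbf y(l,1-(Gv_t)_\omega)$. Sum these bounds over $\omega$ and multiply by $8p\kappa^2$. There are two kinds of contributions.

- A unit of mass on $(a_{t-1},v)$ contributes the Hamming distance between $Gv$ and $Gv_t$. By (C1), this is at least $n/20$ when $v\ne v_t$.
- A unit of mass on any other state enters at most $p$ of these agents. It contributes at least $-4p\kappa^2$ to each.

Consequently,

$$
8p\kappa^2F_t\ge\frac n{20}r_t-4p^2\kappa^2e_{t-1}.
$$

By (12), it follows that $e_t\le(1+\frac1T)e_{t-1}+2F_t$. Hence $e_T\le6F(\mathbf x)\le0.3$ whenever $F(\mathbf x)\le1/20$. $\square$

### 5.3 The path cannot be found quickly

**Lemma 5** *A deterministic $(T-1,b)$-method guesses $a_T$ with probability less than $1/2$.*

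*Proof* A *transcript* $\sigma$ is the list of all replies. It determines the coordinator's messages and the guess. Let $E_t^r(\sigma)$ be the set of tables of layer $t$ for which the agents of that layer, given those messages, reply as in $\sigma$ during rounds $1,\dots,r$. This set is a Cartesian product over the agents.

Let $\mathsf U$ be the uniform law on the tables of a layer. Let $\mathsf P_t$ be the law of layer $t$ given $a_{t-1}$ and $a_t$. The states $a_1,\dots,a_T$ are independent and uniform, and given these states the layers are independent. A path and a transcript therefore occur together with probability

$$
2^{-LT}\prod_{t=1}^T\mathsf P_t(E_t^{T-1}). \tag{16}
$$

We compare this with an *ideal experiment*, in which the path is uniform and all tables are initially uniform and independent of it. At the start of round $t\le T-1$, the tables of layer $t$ are redrawn from $\mathsf P_t(\cdot\mid E_t^{t-1})$. If that conditioning is impossible, they are left unchanged. Define

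$$
\rho_t=\frac{\mathsf P_t(E_t^{t-1})}{\mathsf U(E_t^{t-1})}.
$$

When all $\rho_t$ are positive, the ideal probability of a path and a transcript is

$$
2^{-LT}\prod_{t=1}^T\mathsf U(E_t^{t-1})\,\mathsf P_t(E_t^{T-1}\mid E_t^{t-1}).
$$

Thus (16) equals the ideal probability multiplied by $\prod_t\rho_t$. We show that this factor is usually close to one.

Let $\mu_\omega$ be the mean of $(-1)^\xi$ under $\mathsf U(\cdot\mid E_t^{t-1})$, where $\xi$ is the entry in (15) with index $\omega$. Under $\mathsf P_t$, these $n$ entries are uniform on a coset of the span $W$ of the last $n/2-L$ columns of $G$. Under $\mathsf U(\cdot\mid E_t^{t-1})$ they are independent, since they belong to different agents. Expanding the density of the coset in characters gives

$$
|\rho_t-1|\le\sum_{w\in W^\perp\setminus\{0\}}\ \prod_{\omega:\,w_\omega=1}|\mu_\omega| . \tag{17}
$$

Call layer $t$ *good* if at most $n/40$ indices satisfy $|\mu_\omega|>2^{-80}$. In that case, by (C2), every product in (17) has at least $n/40$ factors not exceeding $2^{-80}$. Hence $|\rho_t-1|\le2^n2^{-2n}=2^{-n}$.

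We next bound the probability that a layer is not good in the ideal experiment. Layer 1 is always good. For $t\ge2$, consider one agent of layer $t$, and let $S\subset\{0,1\}^\Lambda$ be its factor of $E_t^{t-1}$.

Fix the path, all other initial tables, and the random seeds used for redrawing. The first $t-1$ rounds are then determined by the at most $bT$ bits that this agent sends. The possible sets $S$ thus partition $\{0,1\}^\Lambda$ into at most $2^{bT}$ parts. The expectation of $\kappa^p-\log_2|S|$ is the entropy of this partition, so it is at most $bT$.

Let $\mu_S(l)$ be the mean of $(-1)^{\xi(l)}$ over $S$. Subadditivity of entropy and Pinsker's inequality give $\sum_l\mu_S(l)^2\le2(\kappa^p-\log_2|S|)$. Therefore

$$
\mathbb E\sum_{l\in\Lambda}\mu_S(l)^2\le2bT. \tag{18}
$$

In the ideal experiment, $a_{t-1}$ first affects the replies of layer $t-1$ in round $t-1$. The set $E_t^{t-1}$ depends only on earlier rounds and on the simultaneous replies of layer $t$. So it is independent of $a_{t-1}$.

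For each $\omega$, a uniform state $a=(u,l)$ gives a uniform pair $(\pi_a(\omega),l)$. Thus (18) implies $\mathbb E\mu_\omega^2\le2bT/\kappa^p$. By Markov's inequality and (12), layer $t$ fails to be good with probability at most

$$
40\cdot2^{160}\cdot\frac{2bT}{\kappa^p}\le\frac1{10T}.
$$

Finally, $a_T$ is independent of the ideal transcript. With ideal probability at least $1-\frac1{10}-2^{-L}\ge0.65$, all layers are good and the guess is wrong. On this event $\prod_t\rho_t\ge(1-2^{-n})^T\ge0.9$. The true probability of a wrong guess is therefore greater than $1/2$. $\square$

**Theorem 2** *For every $d\ge3$ there is $c_d>0$ with the following property. Suppose that a randomized $(T,b)$-method, $T,b\ge1$, reaches error at most $1/20$ with probability at least $2/3$ on every problem (1) with $N$ agents satisfying (A1)–(A2). Then*

$$
b^4\,T^{3d+2}\ge c_d\,N^{d-2}.
$$

*Proof* Use the construction with $T+1$ layers. By (12), its number of agents satisfies

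$$
N_0=O(T^3\kappa^4)=O\big(T^3(bT^2)^{4/p}\big).
$$

Suppose that $N\ge N_0$. Add agents with zero functions and with variables fixed at zero. By averaging, some fixed value of the method's randomness succeeds with probability at least $2/3$ over the tables.

From its output, the coordinator can choose a representing flow and guess the final state of largest mass. By Lemma 4, this guess is correct with probability at least $2/3$. That contradicts Lemma 5.

Hence $N<N_0$. Raising this inequality to the power $p$ proves the claim, since $3p+8=3d+2$. $\square$

Combining Theorem 2 with Theorem 1 for $\varepsilon=1/(20N)$ gives the exact exponent.

**Corollary 1** *Fix $d\ge1$ and $k\ge3$. Let $b(N)$ be the least message length for which some method with at most $(\log N)^k$ rounds reaches error $1/20$, with probability at least $2/3$, on every problem satisfying (A1)–(A2). Then, for large $N$, $b(N)$ lies within a factor $(\log N)^{O(1)}$ of $N^{\max(d-2,0)/4}$.*

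**Remark 1** The lower bound also applies to augmented Lagrangian methods in exact arithmetic. Introduce a public block $\mathbf x_0\in C$ and the constraints $\mathbf x_i=\mathbf x_{0,i}$. This puts our instances in the form studied in [8], with maximum degree $q=2$.

A local subproblem then minimizes $f_i$ plus a strongly convex quadratic known to the coordinator. By Carathéodory's theorem, the optimality condition at its solution involves at most $d+1$ linear pieces of $f_i$. Those pieces determine the solution, and naming them takes $O(\log N)$ bits.

Consequently, any method that solves one such subproblem per agent per iteration needs

$$
\Omega\Big(\big(N^{d-2}/\log^4N\big)^{1/(3d+2)}\Big)
$$

iterations, in the worst case, to produce a feasible point of error $1/20$. This holds whatever penalties, stepsizes or master problems it uses.

**Remark 2** The power of $T$ in Theorem 2 is not claimed to be optimal. We also do not know whether the exponent $(d-2)/4$ remains necessary when the coupling set has a linear description of polynomial size. Theorem 1 bounds communication only. We have not analyzed the cost of computing the centers and the surveys.
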